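# Exact learning curves for Kernel Least-Squares and multi-pass SGD in the Interpolation regime

Claude

*Autonomous unpublished manuscript*

## Abstract

When stochastic gradient descent (SGD) makes many passes over noiseless data, it fits about as many directions as there are samples, and the usual analyses give its risk only up to constant or logarithmic factors. Statistical physics predicts this risk exactly, but existing proofs need the quadratic forms of the features to concentrate. We identify the condition that governs the prediction. (i) *On the statistical side*, we prove it for kernel ridge regression, for any bounded kernel and any input distribution, with a relative error that is uniform over all targets and controlled by one fourth moment of the equivalent kernel. A converse shows that this moment must be small. (ii) *On the optimization side*, we deduce the exact risk of the last iterate of constant step-size SGD after several passes. The results cover the Gaussian kernel on all bounded log-concave distributions, neural tangent kernels on the sphere with up to exponentially many samples, and tensor-product Sobolev kernels in fixed dimension.

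## 1 Introduction

Models that are trained until they reproduce their training set have made noiseless regression a basic test case for learning theory. Varre, Pillaud-Vivien and Flammarion [23] studied it for least-squares in a Hilbert space and bounded the risk of the last iterate of SGD after one pass. They pointed out that the statistics of this model are poorly understood compared with the noisy one, and they asked what happens under multiple passes.

Further passes drive SGD to the minimum-norm interpolant. Like ridge regression with a small penalty, this estimator has an effective dimension of the order of the sample size $n$. The empirical covariance is then no longer a small perturbation of the true one. A precise answer has nevertheless been predicted for over two decades: the risk should be given by a deterministic self-consistent equation [20, 13, 5]. In its simplest form, the prediction says that the features may be replaced by Gaussian vectors with the same covariance. Much of the theory of scaling laws rests on it, yet it can fail [21]. We therefore ask: **for which kernels and input distributions is the predicted learning curve correct?**

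The difficulty is that kernel features have many more coordinates than the input has degrees of freedom. Their coordinates are strongly dependent, and their quadratic forms need not concentrate.

**Main contributions.**

- We prove the prediction for ridge regression under a weak fourth moment condition, which allows a kurtosis almost as large as $n$ (Theorem 1). The error is multiplicative and holds for every target.
- We prove a converse (Theorem 2). For kernels with a transitive symmetry, the two results give a necessary and sufficient condition, up to powers and a logarithm.
- For such kernels, under a lower bound on the kernel matrix, we obtain the exact risk of the last iterate of multi-pass SGD (Theorem 3).
- We verify the conditions in three settings where, to our knowledge, the prediction was unproved (Corollaries 1–3).

The main technical step is to reverse the usual conditioning. Leave-one-out arguments need the leverage of a fresh point to be nearly deterministic. The standard route freezes the sample and uses the randomness of the fresh point. We freeze the point and use the randomness of the sample, which only involves one-dimensional marginals of the features.

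### 1.1 Related Work

**SGD under interpolation.** One-pass rates were obtained in [4, 23]. The $O(1/T)$ rate of the last iterate for least-squares is proved in [10], and smooth convex losses are treated in [1, 19]. Multiple passes are analyzed in [18], and noiseless ridge regression in [12]. These works give rates rather than the value of the risk.

**Predicted learning curves.** The spectral formula goes back to Sollich [20] and was developed for fixed targets in [5, 11, 9]. Input-dependent equations of the kind used below were derived with the replica method by Malzahn and Opper [13]. We claim no novelty for the formulas themselves.

**Rigorous results.** The closest works are those of Cheng and Montanari [8] and of Misiakiewicz and Saeed [14], which also give dimension-free multiplicative bounds. The first assumes independent coordinates or convex concentration. The second assumes concentration of quadratic forms of the leading eigenfunctions, and verifies it on the sphere when $n$ is polynomial in the dimension (see also [24]). Anisotropic inputs are treated in [17] when $n$ is quadratic in the dimension. Concentration of quadratic forms is also the classical hypothesis for the Marchenko–Pastur law [2].

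**Fourth moments.** Our parameter is the contribution of the first crossing partition in the moment method. That a single crossing controls the distance to freeness is the theme of [3] for Gaussian matrices. For Fourier features, convergence to the Marchenko–Pastur law as the dimension grows was observed in [16].

## 2 Set-up: Noiseless Least-Squares with a Finite Sample

Let $X=\phi(Z)$ be a random feature vector in a separable Hilbert space $\mathcal H$, with $\|X\|\le1$ and kernel $K(z,z')=\langle\phi(z),\phi(z')\rangle$. We observe $n$ independent copies $x_1,\dots,x_n$. We write $\|a\|_M^2=\langle a,Ma\rangle$. The letters $c,C$ denote absolute constants.

**Covariance and noiseless model.** Let $H=\mathbb E[XX^\top]$ and $\hat H=\frac1n\sum_ix_ix_i^\top$. The outputs are $Y=\langle\theta_*,X\rangle$, and the risk is $\mathcal R(\theta)=\frac12\|\theta-\theta_*\|_H^2$. All the expected risks and predictions below are continuous functions of $Y\in L^2$. The theorems therefore extend to every target in the $L^2$-closure of $\mathcal H$, which covers the non-attainable case.

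**Multi-pass SGD and ridge regression.** Starting from $\theta_0=0$, with a step-size $\gamma\in(0,1]$ and independent uniform indices $i_t\in\{1,\dots,n\}$, SGD iterates
$$\theta_{t+1}=\theta_t-\gamma(\langle\theta_t,x_{i_t}\rangle-y_{i_t})x_{i_t}.\tag{1}$$
It converges to the minimum-norm interpolant $\theta_\infty$. This is the limit as $\lambda\to0$ of the ridge estimator $\hat\theta_\lambda$, which attains
$$\mathcal J=\min_\theta\ \tfrac12\|\theta-\theta_*\|_{\hat H}^2+\tfrac\lambda2\|\theta\|^2 .$$

**The predicted learning curve.** Fix $\lambda\in(0,1]$. Let the weight function $\omega$ solve
$$\omega(x)=\Big(1+\tfrac1n\langle x,(\bar H+\lambda)^{-1}x\rangle\Big)^{-1},\qquad \bar H=\mathbb E[\omega(X)XX^\top].\tag{2}$$
A solution exists: iterating (2) from $\omega=1$ gives a decreasing sequence bounded below by $(1+1/(n\lambda))^{-1}$. Define the whitened features and the *equivalent kernel* by
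$$v(x)=\sqrt{\omega(x)/n}\,(\bar H+\lambda)^{-1/2}x,\qquad k(x,x')=\langle v(x),v(x')\rangle .$$
Let $\mathsf J$ be the minimum of $\frac12\|\theta-\theta_*\|_{\bar H}^2+\frac\lambda2\|\theta\|^2$, attained at $\bar\theta$, and let $e(x)=\langle\theta_*-\bar\theta,x\rangle$. The predicted training objective is $\mathsf J$. The predicted risk is
$$\mathsf R=\frac12\sum_{j\ge0}\mathbb E\big[\omega^{-1}\,\mathsf P^j(\omega e^2)\big],\qquad \mathsf Pg(x)=n\,\mathbb E[k(x,X)^2g(X)].\tag{3}$$

**Homogeneous kernels.** Call the problem *homogeneous* if a group acts transitively on the inputs and preserves both their law and $K$. Examples are dot-product kernels on the sphere and translation-invariant kernels on the torus. In this case $\langle x,h(H)x\rangle=\operatorname{tr}(Hh(H))$ for every bounded function $h$ and every feature vector $x$.

Put $\mathrm{df}_j=\operatorname{tr}H^j(H+\kappa)^{-j}$, where $\kappa>0$ solves $\mathrm{df}_1=n(1-\lambda/\kappa)$. Then $\omega=\lambda/\kappa$ solves (2), and
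$$v(x)=\frac{(H+\kappa)^{-1/2}x}{\sqrt n},\qquad \mathsf R=\frac{\kappa^2\,\langle\theta_*,H(H+\kappa)^{-2}\theta_*\rangle}{2\,(1-\mathrm{df}_2/n)}.\tag{4}$$
This is the familiar formula for Gaussian features. It also makes sense at $\lambda=0$ when $\operatorname{rank}H>n$.

## 3 Exact learning curves

**Summary of the results.** Two parameters govern the error. The first, $L$, measures how close the estimator is to interpolating. The second, $\eta$, measures how localized the equivalent kernel is. In the table, $\ell$ is a logarithmic factor and $\bar\varepsilon$ is an averaged version of $\eta$.

| Theorem | Estimator | Setting | Relative error of the prediction |
|---|---|---|---|
| 1 | ridge | any distribution | at most $CL^7\ell\,(\eta+1/n)^{1/12}$ |
| 2 | ridge | any distribution | at least $\bar\varepsilon/(CL^C)-1/n$ |
| 3 | last iterate of SGD | homogeneous | at most $CL^7\ell\,(\eta+1/n)^{1/96}$ |

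We have favored short proofs over good exponents.

### 3.1 Arbitrary kernels and distributions

**Assumption 1 (Bounded leverage).** Almost surely, $1/\omega(X)\le L$.

This always holds with $L=1+1/(n\lambda)$. In the homogeneous case it holds with $L=\kappa/\lambda=n/(n-\mathrm{df}_1)$.

**Assumption 2 (Weak fourth moment).** For all $w\in\mathcal H$, $\ n\,\mathbb E\langle w,v(X)\rangle^4\le\eta\|w\|^4$.

This always holds with $\eta=1$. If the marginals of $X$ have kurtosis at most $M$, it holds with $\eta=ML^2/n$. It can also be read off the kernel. Define
$$\varepsilon=\operatorname*{ess\,sup}_x\ n\,\mathbb E\,k(x,X)^4,\qquad\bar\varepsilon=n\,\mathbb E\,k(X,X')^4,$$
where $X'$ is an independent copy of $X$. By Lemma 1, the best $\eta$ satisfies $\varepsilon\le\eta\le\varepsilon^{1/3}$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Under Assumptions 1 and 2, let $\ell\ge\ln(\mathrm en/\lambda)$ and $\delta=C_0L^7\ell\,(\eta+1/n)^{1/12}$. If $\delta\le1$, then for every target,*
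$$\big|\mathbb E\,\mathcal R(\hat\theta_\lambda)-\mathsf R\big|\le\delta\,\mathsf R,\qquad\big|\mathbb E\,\mathcal J-\mathsf J\big|\le\delta\,\mathsf R .\tag{5}$$

No eigenvalue decay, source condition or higher moment of the target is assumed. For bounded $L$, it is enough to improve on the trivial value $\eta=1$ by a power of the logarithm.

### 3.2 The fourth moment condition is necessary

**Theorem 2.** *Under Assumption 1, suppose that (5) holds for every target with some $\delta\le1$. Then*
$$\bar\varepsilon\le CL^C(\delta+1/n).$$

For homogeneous problems $\bar\varepsilon=\varepsilon$. Along a sequence of such problems with bounded $L$, the predictions (5) are thus asymptotically exact if $\ell^{36}(\varepsilon+n^{-3})\to0$, and only if $\varepsilon\to0$.

### 3.3 The last iterate of multi-pass SGD

SGD has no explicit penalty, so the tail of the spectrum must provide one. Here the problem is homogeneous, $\operatorname{rank}H>n$, and $\kappa$, $\mathrm{df}_2$, $v$ and $\mathsf R_0$ are given by (4) at $\lambda=0$.

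**Assumption 3 (Self-regularization).** We have $1-\mathrm{df}_2/n\ge1/L$. Moreover, with probability at least $1-p$, the matrix $(\langle x_i,x_j\rangle)_{i,j\le n}$ has all its eigenvalues at least $n\kappa/L$.

**Theorem 3.** *There is an absolute constant $C_1$ with the following property. Under Assumptions 2 and 3, let*
$$\ell=\ln(\mathrm enLT/\kappa),\qquad\delta=C_1L^7\ell\,(\eta+1/n)^{1/96}.$$
*If $\delta\le1$, $p\le \mathrm e^{-3\ell}$ and $\gamma T\ge3L\ell/\kappa$, then for every target the last iterate of (1) satisfies*
$$\big|\mathbb E\,\mathcal R(\theta_T)-\mathsf R_0\big|\le\delta\,\mathsf R_0 .$$

**Comparison with one pass.** Suppose that $\operatorname{tr}H^{1-\alpha}\le R_\alpha$ and $\|H^{-\beta/2}\theta_*\|^2\le C_\beta$, with $\alpha\in(0,1)$ and $\beta\in(-1,1]$. Then $\kappa\le(R_\alpha/n)^{1/(1-\alpha)}$, so
$$\mathsf R_0\le LC_\beta(R_\alpha/n)^{(1+\beta)/(1-\alpha)}.$$
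The one-pass rate of [23] is $n^{-1-\alpha\wedge\beta}$.

### 3.4 Applications to classical kernels

**Corollary 1 (Gaussian kernel).** *Let $K(z,z')=\mathrm e^{-\|z-z'\|^2/2}$, and let $Z$ have any log-concave law supported in the ball of radius $r$ of $\mathbb R^d$. If $n\ge n_0(r)$ and $n^{-1.01}\le\lambda\le1$, then (5) holds with $\delta=n^{-0.01}$.*

This requires no isotropy and no relation between $n$ and $d$.

**Corollary 2 (SGD on the sphere).** *Let $Z$ be uniform on $S^{d-1}$ and $K(z,z')=\sum_jc_j\langle z,z'\rangle^j$. Assume that $c_j\ge0$, that $\sum_jc_j\le1$, and that $\sum_{j\ge J}c_j\ge bJ^{-r}$ for some $b,r>0$ and all $J\ge1$. If*
$$n_0(b,r)\le n\le \mathrm e^{cd},\qquad\gamma T\ge n(\ln n)^{2r+2},\qquad T\le n^3,$$
*then $|\mathbb E\,\mathcal R(\theta_T)-\mathsf R_0|\le n^{-1/200}\,\mathsf R_0$ for every target.*

The Laplace kernel and the normalized tangent kernel of a two-layer ReLU network satisfy the assumption with $r=1/2$. The range of $n$ contains all polynomial scalings and continues to exponential ones.

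**Corollary 3 (Sobolev kernels).** *Let $Z$ be uniform on the torus $\mathbb T^d$. Let $K$ be translation-invariant, with Fourier coefficients $(\lambda_m)_{m\in\mathbb Z^d}$ summing to one. Fix $L\ge2$ and choose $\lambda$ so that $\mathrm{df}_1=n(1-1/L)$.*

*(a) If $\lambda_m\propto\prod_i(1+|m_i|)^{-2s}$ with $s>1/2$, and $d\ge14$ is fixed, then (5) holds with $\delta\to0$ as $n\to\infty$.*

*(b) If $\lambda_m\propto(1+\|m\|_\infty)^{-2s}$ with $s>d/2$, then $\varepsilon\le8\big((19/27)^d+n^{-3}\big)$ for every $n$. However, for fixed $d$ and $s$, (5) cannot hold for all targets with $\delta\to0$.*

Quadratic forms do not concentrate in these examples. If $M$ is the real part of the frequency shift $m\mapsto m+(1,0,\dots,0)$, then $\|M\|\le1$, while $\langle v,Mv\rangle$ equals $\cos(2\pi Z_1)$ times a constant that is at least $2^{-s-1}$.

## 4 Development of the resolvent equation and proof outline

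**Whitening.** Put $W=(\bar H+\lambda)^{-1/2}$ and $u=Wx/\sqrt n$, so that $v=\sqrt\omega\,u$. Define
$$A=\lambda W^2,\qquad B=n\,\mathbb E[vv^\top],\qquad\Sigma=n\,\mathbb E[uu^\top],\qquad S_m=\sum_{i\le m}u_iu_i^\top .$$
Equation (2), Assumption 1 and $H\preceq I$ give
$$A+B=I,\qquad B\preceq\Sigma\preceq LB,\qquad\lambda\Sigma\preceq A,\qquad1+\|u\|^2=\frac1\omega\le L,\qquad\|v\|^2=1-\omega\le1-\frac1L .$$

**The risk as a resolvent.** For $\mu\in[0,1]$, let $G_m^\mu=(A+\mu\Sigma+S_m)^{-1}$. Then $\|G_m^\mu\|\le1/\mu$. Write $G_m=G_m^0$ and $a=\lambda W\theta_*$. Since $\theta_*-\hat\theta_\lambda=WG_na$,
$$2\mathcal R(\hat\theta_\lambda)=\langle a,G_n\Sigma G_na\rangle,\qquad2(\mathcal J-\mathsf J)=\langle a,(I-G_n)a\rangle .\tag{6}$$
Next set
$$\mathcal T(M)=n\,\mathbb E[\langle v,Mv\rangle\,vv^\top],\qquad\Gamma=\sum_{j\ge0}\mathcal T^j(\Sigma)\succeq\Sigma .$$
We have $n\langle a,v\rangle^2=\omega e^2$. Expanding $\mathcal T^j$ therefore shows that (3) reads $2\mathsf R=\langle a,\Gamma a\rangle$. To obtain relative errors, we measure symmetric operators by
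$$|M|_\Sigma=\inf\{t\ge0:-t\Sigma\preceq M\preceq t\Sigma\}.$$

**Concentration of the leverage.** The first two lemmas show how the fourth moment enters.

**Lemma 1.** *Assumption 2 holds with $\eta=\varepsilon^{1/3}$, and it implies $\varepsilon\le\eta$.*

**Lemma 2.** *Fix $u$ with $\|u\|^2\le L$, $m\le n$ and $\mu\in(0,1]$. Let $q=\langle u,G_m^\mu u\rangle$ and $\sigma^2=L^4\eta/\mu^4$. Then $\operatorname{Var}q\le\sigma^2$ and $\mathbb P(q>\mathbb Eq+t)\le \mathrm e^{-t^2/(4\sigma^2)}$.*

**The self-consistent equation.** Put $\mu_0=(\eta+1/n)^{1/12}$. The next two lemmas assume, as Theorem 1 does, that $\ell\ge\ln(\mathrm en/\lambda)$ and that $L^7\ell\mu_0$ is smaller than a suitable absolute constant.

**Lemma 3.** *Let $\mu\in\{\mu_0,2\mu_0\}$.*

*(a) If $(1-\frac1{2L})n\le m\le n$, then $\mathbb EG_{m-1}^\mu\preceq3I$.*

*(b) $|\mathbb EG_n^\mu-I+\mu\Gamma|_\Sigma\le CL^7\mu^2$.*

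**Lemma 4.** *With probability at least $1-\mathrm e^{-3\ell}$, we have $\Sigma\preceq\Lambda(A+S_{n-1})$, where $\Lambda=330L^2\ell$.*

As in [8], the risk is recovered by differentiation, since $G_n\Sigma G_n=-\partial_\mu G_n^\mu$ at $\mu=0$. Lemma 3 computes a finite difference in $\mu$. Lemma 4 shows that this difference is close to the derivative. Matrix concentration alone would need a logarithmic factor more samples to give Lemma 4. We avoid this by splitting the sample: the first part makes all leverages bounded, and the second part fills the directions that the first has missed.

## 5 Conclusion and Perspectives

The validity of the predicted learning curve is governed by the fourth moment of the equivalent kernel. Neither independent coordinates nor concentrated quadratic forms are needed. This determines the risk reached by multi-pass SGD for a broad family of kernels.

Three limitations remain. A logarithm separates our sufficient condition from the necessary one, and for non-homogeneous problems so does the gap between $\varepsilon$ and $\bar\varepsilon$. The exponents are too small to explain the accuracy observed at practical sample sizes. Finally, Theorem 3 describes SGD once it has fitted the data. Whether the same condition determines its risk along the whole trajectory is open.

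## References

[1] A. Attia, M. Schliserman, U. Sherman, T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.

[2] Z. Bai, W. Zhou. Large sample covariance matrices without independence structures in columns. *Statistica Sinica*, 2008.

[3] A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.

[4] R. Berthier, F. Bach, P. Gaillard. Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. *NeurIPS*, 2020.

[5] B. Bordelon, A. Canatar, C. Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. *ICML*, 2020.

[6] S. Boucheron, G. Lugosi, P. Massart. Concentration inequalities using the entropy method. *Ann. Probab.*, 2003.

[7] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

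[8] C. Cheng, A. Montanari. Dimension free ridge regression. *Ann. Statist.*, 2024.

[9] H. Cui, B. Loureiro, F. Krzakala, L. Zdeborová. Generalization error rates in kernel regression: the crossover from the noiseless to noisy regime. *NeurIPS*, 2021.

[10] M. Dereziński, X. Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.

[11] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel. Kernel alignment risk estimator: risk prediction from training data. *NeurIPS*, 2020.

[12] Y. Li, H. Zhang, Q. Lin. On the asymptotic learning curves of kernel ridge regression under power-law decay. *NeurIPS*, 2023.

[13] D. Malzahn, M. Opper. A variational approach to learning curves. *NIPS*, 2001.

[14] T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

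[15] C. Mueller, F. Weissler. Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. *J. Funct. Anal.*, 1982.

[16] A. Nordio, C.-F. Chiasserini, E. Viterbo. Reconstruction of multidimensional signals from irregular noisy samples. *IEEE Trans. Signal Process.*, 2008.

[17] P. Pandit, Z. Wang, Y. Zhu. Universality of kernel random matrices and kernel regression in the quadratic regime. Preprint, 2024.

[18] L. Pillaud-Vivien, A. Rudi, F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. *NeurIPS*, 2018.

[19] M. Schliserman, T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

[20] P. Sollich. Learning curves for Gaussian processes. *NIPS*, 1998.

[21] U. Tomasini, A. Sclocchi, M. Wyart. Failure and success of the spectral bias prediction for Laplace kernel ridge regression: the case of low-dimensional data. *ICML*, 2022.

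[22] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[23] A. Varre, L. Pillaud-Vivien, N. Flammarion. Last iterate convergence of SGD for least-squares in the interpolation regime. arXiv:2102.03183, 2021.

[24] L. Xiao, H. Hu, T. Misiakiewicz, Y. Lu, J. Pennington. Precise learning curves and higher-order scaling limits for dot product kernel regression. *NeurIPS*, 2022.

# Appendix

**Organization of the Appendix.** Appendix A collects four elementary facts. Appendix B proves Lemmas 1–4. Appendix C proves the theorems and the corollaries.

## A Elementary facts

**(F1)** If $|M|_\Sigma\le t$, polarization gives $|\langle a,Mb\rangle|\le t\|a\|_\Sigma\|b\|_\Sigma$. Since $\Sigma\preceq LI$, it follows that $\|M\|\le Lt$ and $|M^2|_\Sigma\le Lt^2$.

**(F2)** We have $\pm\mathcal T(M)\preceq(1-1/L)\|M\|B$. Hence $I-\mathcal T$ is invertible, and
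$$\Big|\sum_{j\ge0}\mathcal T^j(M)\Big|_\Sigma\le|M|_\Sigma+L\|M\|\le2L^2|M|_\Sigma .$$
In particular $\Gamma\preceq2L^2\Sigma$.

**(F3)** Let $M\succeq0$ and $V=A+M\succeq s\Sigma$. For any $a\in\mathcal H$ we have $V^{-1}a-a=V^{-1}(B-M)a$. Using $B\preceq V/s$ and $M\preceq V$, we get
$$\|V^{-1}a-a\|_V\le s^{-1/2}\|a\|_\Sigma+\|a\|_M,$$
and therefore
$$\|V^{-1}a\|_\Sigma\le(1+1/s)\|a\|_\Sigma+s^{-1/2}\|a\|_M .$$

**(F4)** *Let $w_1,\dots,w_N$ be i.i.d. with $\|w_i\|\le1$, and let $t\ge2$. With probability at least $1-N\mathrm e^{-t}$,*
$$\tfrac N2\,\mathbb E[ww^\top]\preceq\sum_iw_iw_i^\top+tI .$$

*Proof.* By projecting onto an increasing sequence of subspaces, we may assume that the dimension is finite. Let $c=1-1/\mathrm e$ and $M=cN\,\mathbb E[ww^\top]-\sum_iw_iw_i^\top$.

For independent symmetric matrices $M_i$, [22, Lemma 3.4] states that $\mathbb E\operatorname{tr}\exp(\sum_i M_i)\le\operatorname{tr}\exp(\sum_i\log\mathbb E\,\mathrm e^{M_i})$. Since $\log\mathbb E\,\mathrm e^{-ww^\top}\preceq-c\,\mathbb E[ww^\top]$, this gives $\mathbb E\operatorname{tr}\mathrm e^M\le\operatorname{tr}I$. Thus
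$$\mathbb E\operatorname{tr}(\mathrm e^M-I-M)\le-\mathbb E\operatorname{tr}M\le N/\mathrm e .$$
The function $\mathrm e^x-1-x$ is nonnegative, and it is at least $\mathrm e^t/2$ for $x\ge t$. Markov's inequality concludes the proof. ∎

## B Proofs of Lemmas 1–4

### B.1 Proof of Lemma 1

Taking $w=v(x)$ gives $\varepsilon\le\eta$.

For the other direction, let $\nu$ be $n$ times the law of $X$. Let $\|w\|\le1$, $f=\langle w,v\rangle$ and $F=\int f^4d\nu$. Note that $\int f^2d\nu\le1$. Since $F=\langle w,\int f^3v\,d\nu\rangle$, Hölder's inequality gives
$$F^2\le\iint k(x,x')f(x)^3f(x')^3\,d\nu\,d\nu\le\Big(\iint k(x,x')^4f(x)^2f(x')^2\,d\nu\,d\nu\Big)^{1/4}\Big(\int|f|^{10/3}d\nu\Big)^{3/2}.$$
The double integral on the right is at most $\varepsilon F$, because $2f(x)^2f(x')^2\le f(x)^4+f(x')^4$. Also $\int|f|^{10/3}d\nu\le(\int f^2d\nu)^{1/3}F^{2/3}\le F^{2/3}$. Hence $F^2\le\varepsilon^{1/4}F^{5/4}$, that is, $F\le\varepsilon^{1/3}$. ∎

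### B.2 Proof of Lemma 2

Let $G_{(i)}$ and $q_{(i)}$ be the values of $G_m^\mu$ and $q$ when $u_i$ is removed. By the Sherman–Morrison formula, $0\le q_{(i)}-q\le\langle G_{(i)}u,u_i\rangle^2$. Integrating over $u_i$ alone and using Assumption 2,
$$\mathbb E_i(q_{(i)}-q)^2\le\frac{L^2\eta}n\|G_{(i)}u\|^4\le\frac{\sigma^2}n .$$
The Efron–Stein inequality gives $\operatorname{Var}q\le\sigma^2$.

Now let $q^{(i)}$ be the value of $q$ when $u_i$ is replaced by an independent copy. Then $(q-q^{(i)})_+\le q_{(i)}-q^{(i)}$, so almost surely
$$V_+:=\sum_i\mathbb E\big[(q-q^{(i)})_+^2\mid u_1,\dots,u_m\big]\le\sigma^2 .$$
For any function $q$ of independent variables, the bound $V_+\le\sigma^2$ implies $\mathbb P(q>\mathbb Eq+t)\le \mathrm e^{-t^2/(4\sigma^2)}$ [6]. ∎

### B.3 Proof of Lemma 3

**Step 1: an approximate fixed point.** Write $G=G_m^\mu$, $G'=G_{m-1}^\mu$ and $u=u_m$. Let $\bar G=\mathbb EG$, $\bar G'=\mathbb EG'$, $q=\langle u,G'u\rangle$ and $\bar q=\langle u,\bar G'u\rangle$. Define
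$$D=m\,\mathbb E\frac{uu^\top}{1+\bar q}\preceq\Sigma,\qquad Q=(A+\mu\Sigma+D)^{-1},\qquad\zeta=\frac1{1+q}-\frac1{1+\bar q}.$$
By (F3) with $s=\mu$, for every $a\in\mathcal H$,
$$\big(\mathbb E\|G'a\|_\Sigma^2\big)^{1/2}\le\frac4\mu\|a\|_\Sigma,\qquad\|Qa\|_\Sigma\le\frac4\mu\|a\|_\Sigma .\tag{7}$$
In particular,
$$0\preceq\bar G'-\bar G\preceq\frac1n\mathbb E[G'\Sigma G']\preceq\frac{16}{n\mu^2}\Sigma .$$

Take expectations in $G(A+\mu\Sigma+S_m)=I$, use exchangeability and $Gu=G'u/(1+q)$, and multiply on the right by $Q$. This gives
$$Q-\bar G=(\bar G'-\bar G)DQ+m\,\mathbb E[\zeta\,G'uu^\top]\,Q .$$
We evaluate both terms as quadratic forms at $a$. By (F1) and (7), the first is at most $64L\|a\|_\Sigma^2/(n\mu^3)$ in absolute value. Since $|\zeta|\le|q-\bar q|$, Lemma 2 gives $\mathbb E[\zeta^2\mid u]\le\sigma^2$. By Cauchy–Schwarz, the second is at most
$$\big(n\,\mathbb E\langle G'a,u\rangle^2\big)^{1/2}\big(n\,\mathbb E[\zeta^2\langle u,Qa\rangle^2]\big)^{1/2}\le\frac{16\sigma}{\mu^2}\|a\|_\Sigma^2$$
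in absolute value. Both $\eta$ and $1/n$ are at most $\mu^{12}$, so
$$|\bar G-Q|_\Sigma\le\xi\quad\text{and}\quad|\bar G'-Q|_\Sigma\le\xi,\qquad\text{where }\xi=100L^2\mu^2\le\mu .\tag{8}$$

**Step 2: stability.** Let $\Delta=\bar G'-I$ and $\tau=1-m/n$. Since $\omega(1+\bar q)=1+\langle v,\Delta v\rangle$,
$$D=(1-\tau)\,n\,\mathbb E\frac{vv^\top}{1+\langle v,\Delta v\rangle}.\tag{9}$$

Suppose that the top of the spectrum of $\Delta$ is $p_+>0$. By (9) and $A+B=I$,
$$Q\preceq\frac{1+p_+(1-1/L)}{1-\tau}I .$$
Then (8) gives $(1-\tau)(1+p_+)\le1+p_+(1-1/L)+L\xi$, that is,
$$p_+(1/L-\tau)\le\tau+L\xi .$$
For $\tau\le1/(2L)$ this yields $p_+\le1+2L^2\xi\le2$, which proves (a).

From now on $m=n$, so $p_+\le L^2\xi$. Suppose that the bottom of the spectrum of $\Delta$ is $-p_-\in[-1,0)$, and put $t=1-p_-(1-1/L)\in(0,1]$. By (9), $Q\succeq(1/t+\mu L)^{-1}I\succeq(t-\mu L)I$. Hence $1-p_-\ge t-L(\mu+\xi)$, which gives $p_-\le L^2(\mu+\xi)$. Altogether $\|\Delta\|\le2L^2\mu$.

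**Step 3: linearization.** Expanding (9) gives $|D-B+\mathcal T(\Delta)|_\Sigma\le2\|\Delta\|^2$. The operator $N=Q^{-1}-I=\mu\Sigma+D-B$ therefore satisfies $|N|_\Sigma\le5L^2\mu$ and $\|N\|\le1/2$. We have $Q=I-N+NQN$, and (F1) gives $|NQN|_\Sigma\le50L^5\mu^2$. Together with (8),
$$|\Delta-\mathcal T(\Delta)+\mu\Sigma|_\Sigma\le CL^5\mu^2 .$$
Applying $(I-\mathcal T)^{-1}$ and (F2) gives $|\Delta+\mu\Gamma|_\Sigma\le CL^7\mu^2$. Since $|\bar G-\bar G'|_\Sigma\le2\xi$, this proves (b). ∎

### B.4 Proof of Lemma 4

Let $\mu=\mu_0$, $N=\lfloor n/(2L)\rfloor$ and $m=n-N$. The standing assumption implies $n\ge2L$, so $N\ge n/(4L)$. Put $G'=G_{m-1}^\mu$ and
$$\mathcal B=\{u:\langle u,G'u\rangle>4L\}.$$
By Lemmas 2 and 3(a), each fixed $u$ with $\|u\|^2\le L$ belongs to $\mathcal B$ with probability at most $\exp(-1/(4L^2\mu^8))\le \mathrm e^{-7\ell}$.

Note that $nL/\mu\le n^3\le\mathrm e^{3\ell}$. By Fubini's theorem and Markov's inequality, outside an event of probability $\mathrm e^{-4\ell}$ the set $\mathcal B$ has mass at most $\mu/(nL)$ under the law of $u$. In that case
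$$\Sigma_{\mathcal B}:=n\,\mathbb E_u[uu^\top1_{\mathcal B}(u)]\preceq\mu I\preceq(G')^{-1}.$$

Condition on $u_1,\dots,u_{m-1}$. Apply (F4) with $t=5\ell$ to the $N$ vectors
$$w_i=(4L)^{-1/2}(G')^{1/2}u_i\,1_{\{u_i\notin\mathcal B\}},\qquad m\le i\le n-1 .$$
Outside an event of probability $\mathrm e^{-4\ell}$,
$$\frac1{8L}(\Sigma-\Sigma_{\mathcal B})\preceq S_{n-1}-S_{m-1}+20L\ell\,(G')^{-1}.$$
Thus $\Sigma\preceq165L^2\ell\,(A+\mu\Sigma+S_{n-1})$ with probability at least $1-2\mathrm e^{-4\ell}\ge1-\mathrm e^{-3\ell}$. Since $165L^2\ell\mu\le1/2$, the term $\mu\Sigma$ can be absorbed on the left. ∎

## C Proofs of the main results

### C.1 Proof of Theorem 1

Let $\mu=\mu_0$, $G=G_n$ and $F=(G_n^\mu-G_n^{2\mu})/\mu$. By Lemma 3(b) and $\Sigma\preceq\Gamma$,
$$(1-CL^7\mu)\Gamma\preceq\mathbb EF\preceq(1+CL^7\mu)\Gamma .$$
With $U=G^{1/2}\Sigma G^{1/2}$, we have
$$F=G^{1/2}\,U(I+\mu U)^{-1}(I+2\mu U)^{-1}\,G^{1/2},\qquad G\Sigma G=G^{1/2}UG^{1/2}.$$
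Hence $0\preceq F\preceq G\Sigma G$ always. On the event $\Omega=\{\Sigma\preceq\Lambda(A+S_n)\}$ we have $U\preceq\Lambda I$, so $G\Sigma G\preceq(1+4\mu\Lambda)F$.

It remains to bound the contribution of $\Omega^c$. Since $A\succeq\lambda\Sigma$, (F3) gives
$$\|Ga\|_\Sigma^2\le8\lambda^{-2}\|a\|_\Sigma^2+2\lambda^{-1}\sum_i\langle a,u_i\rangle^2 .$$
For each $i$, the event $\Omega^c$ is contained in $\{\Sigma\not\preceq\Lambda(A+S_n-u_iu_i^\top)\}$. The latter is independent of $u_i$, and by Lemma 4 it has probability at most $\mathrm e^{-3\ell}$. Therefore
$$\mathbb E\big[1_{\Omega^c}\|Ga\|_\Sigma^2\big]\le10\lambda^{-2}\mathrm e^{-3\ell}\|a\|_\Sigma^2\le\|a\|_\Sigma^2/n .$$
We conclude that $\pm(\mathbb E[G\Sigma G]-\Gamma)\preceq CL^7\ell\mu\,\Gamma$.

Finally, $0\preceq G-G_n^\mu\preceq\mu G\Sigma G$. Together with Lemma 3(b), this gives $\pm(\mathbb EG-I)\preceq C\mu\Gamma$. By (6), these two bounds imply (5). ∎

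### C.2 Proof of Theorem 2

Here $\lesssim$ hides a factor $CL^C$, and $\delta_1=\delta+1/n$. We extend the sample by one more point $u_{n+1}$ and write $\bar G_m=\mathbb EG_m$.

The vector $a=\lambda W\theta_*$ ranges over all of $\mathcal H$. So (5), (6) and (F2) give
$$|\bar G_n-I|_\Sigma\lesssim\delta,\qquad\mathbb E[G_n\Sigma G_n]\preceq4L^2\Sigma,\qquad0\preceq\bar G_n-\bar G_{n+1}\preceq\frac{4L^2}n\Sigma .\tag{10}$$
Let $u$ be an independent copy of $u_1$, with weight $\omega$. Put $q_m=\langle u,G_mu\rangle$ and $F_m=\omega(1+q_m)$.

**The leverage concentrates.** By (10), $|\mathbb E[F_n\mid u]-1|\lesssim\delta$.

The positive operator $I-A^{1/2}G_{n+1}A^{1/2}$ has trace $\sum_{i\le n+1}\langle u_i,G_{n+1}u_i\rangle$. By Sherman–Morrison, its expected trace is $(n+1)\,\mathbb E[1-\omega/F_n]$. By (10) and $\operatorname{tr}\Sigma\le nL$, this differs from $\operatorname{tr}B=n\,\mathbb E[1-\omega]$ by $\lesssim n\delta_1$. It follows that
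$$\mathbb E[\omega(F_n+1/F_n-2)]\lesssim\delta_1 .$$
Since $\ln^2t\le t+1/t-2$, we get $\mathbb E\ln^2F_n\lesssim\delta_1$.

Let $E=\ln(F_n/F_{n+1})$. Then $0\le E\le\ln(1+q_n-q_{n+1})$, so both $E$ and $E^2$ are at most $q_n-q_{n+1}$. By (10), $\mathbb E[q_n-q_{n+1}\mid u]\lesssim1/n$. Hence $\mathbb E\ln^2F_{n+1}\lesssim\delta_1$ as well.

**Concentration forces a small fourth moment.** Write $u'=u_{n+1}$ and $h=\mathbb E[E\mid u,u']$. Given $u$, the centered conditional expectations of $\ln F_{n+1}$ with respect to the individual sample points are orthogonal, and each has variance $\operatorname{Var}(h\mid u)$. Bessel's inequality yields
$$n\,\mathbb Eh^2\le\mathbb E\ln^2F_{n+1}+n\,\mathbb E\big(\mathbb E[h\mid u]\big)^2\lesssim\delta_1 .$$

Let $v'$ and $F_n'$ be defined with $u'$ in place of $u$. Sherman–Morrison gives
$$E\ge1-\mathrm e^{-E}=\frac{\langle v,G_nv'\rangle^2}{F_nF_n'} .$$
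By Cauchy–Schwarz,
$$\langle v,\bar G_nv'\rangle^2\le h\cdot\mathbb E[F_nF_n'\mid u,u'] .$$
The last factor is $\lesssim1$. Indeed, $I\preceq A+\Sigma$ gives $q_n^2\le L\|G_nu\|^2\le L(q_n+\|G_nu\|_\Sigma^2)$, and (10) bounds the conditional expectation of the right side. Hence $n\,\mathbb E\langle v,\bar G_nv'\rangle^4\lesssim\delta_1$.

Finally, $n\,\mathbb E\langle v,(\bar G_n-I)v'\rangle^4\le\|\bar G_n-I\|^4\lesssim\delta$. Therefore $\bar\varepsilon\lesssim\delta_1$. ∎

### C.3 Proof of Theorem 3

Put $t=(\eta+1/n)^{1/96}$, $\lambda_0=\kappa/L$ and $\lambda=t\lambda_0$. Note that $1/n\le t\le1$, and that $\kappa\le1/n$ because $\operatorname{tr}H\le1$.

**Step 1: a small penalty.** Let $\kappa_\lambda$ and $\mathsf R_\lambda$ denote the quantities in (4) at penalty $\lambda$. We have $d\lambda/d\kappa_\lambda=1-\mathrm{df}_2(\kappa_\lambda)/n\ge1/L$. Hence
$$\kappa\le\kappa_\lambda\le(1+t)\kappa,\qquad\kappa\le\kappa_{\lambda_0}\le2\kappa .$$
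In passing from $\kappa$ to $\kappa_\lambda$, the numerator in (4) changes by a factor at most $(1+t)^2$, and $\mathrm{df}_2/n$ changes by at most $2t$. So $|\mathsf R_\lambda-\mathsf R_0|\le CLt\,\mathsf R_0$.

Assumption 2 remains true when $\kappa$ increases. At penalty $\lambda$, Assumption 1 holds with constant $2L/t$, and $\ln(\mathrm en/\lambda)\le2\ell$. Theorem 1 therefore gives
$$|\mathbb E\,\mathcal R(\hat\theta_\lambda)-\mathsf R_0|\le CL^7\ell t\,\mathsf R_0 .\tag{11}$$

**Step 2: removing the penalty.** Let $\Omega$ be the event that the eigenvalue bound in Assumption 3 holds and that $H\preceq\Lambda(\hat H+\lambda_0)$, where $\Lambda=1320L^2\ell$. By Lemma 4 at penalty $\lambda_0$, $\mathbb P(\Omega^c)\le2\mathrm e^{-3\ell}$.

Let $\Pi$ be the orthogonal projection onto the span of the sample. Then $\theta_\infty-\hat\theta_\lambda=\lambda(\hat H+\lambda)^{-1}\Pi\theta_*$. On $\Omega$, every nonzero eigenvalue $h$ of $\hat H$ is at least $\lambda_0$, and hence
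$$\frac{\lambda^2(h+\lambda_0)}{(h+\lambda)^2}\le8t^2\frac{\lambda_0^2h}{(h+\lambda_0)^2}.$$
On $\Omega$ it follows that
$$\|\theta_\infty-\hat\theta_\lambda\|_H^2\le8\Lambda t^2\,\|\theta_*-\hat\theta_{\lambda_0}\|_{\hat H}^2 .$$
In the notation of Section 4 at penalty $\lambda_0$, the last norm is $\|G_na\|_{S_n}$. By (F3), on $\Omega$ it is at most $2\|a\|_{S_n}+\sqrt\Lambda\|a\|_\Sigma$. Moreover, $\mathbb E\|a\|_{S_n}^2=\|a\|_\Sigma^2\le8\mathsf R_0$. Thus
$$\mathbb E\big[1_\Omega\|\theta_\infty-\hat\theta_\lambda\|_H^2\big]\le C\Lambda^2t^2\,\mathsf R_0 .$$

**Step 3: the SGD iterate.** Since $\gamma\|x_i\|^2\le1$, step $j$ of (1) decreases $\|\theta_j-\theta_\infty\|^2$ by at least $\gamma\langle\theta_j-\theta_\infty,x_{i_j}\rangle^2$. It increases $\|\theta_j\|^2$ by at most $\gamma y_{i_j}^2$. Also $\lambda\|\hat\theta_\lambda\|^2\le\|\theta_*\|_{\hat H}^2$. Averaging over the indices, with the sample fixed, we obtain
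$$\mathbb E\|\theta_T-\theta_\infty\|^2\le\frac{\mathrm e^{-\gamma\lambda_0T}}{\lambda_0}\|\theta_*\|_{\hat H}^2\quad\text{on }\Omega,$$
$$\mathbb E\|\theta_T-\hat\theta_\lambda\|^2\le2(T+1/\lambda)\|\theta_*\|_{\hat H}^2\quad\text{always}.$$

The event $\Omega$ is invariant under the group, so it is independent of each single $x_i$. Hence $\mathbb E[1_{\Omega^c}\|\theta_*\|_{\hat H}^2]=\mathbb P(\Omega^c)\|\theta_*\|_H^2$. By (4), $\|\theta_*\|_H^2\le8\mathsf R_0/\kappa^2$.

Now use $\gamma\lambda_0T\ge3\ell$ and $\mathrm e^{-3\ell}\le(\kappa/(nLT))^3$. The first bound on $\Omega$ and the second bound on $\Omega^c$ each contribute at most $C\mathsf R_0/n^2$. With Step 2,
$$\mathbb E\|\theta_T-\hat\theta_\lambda\|_H^2\le C\Lambda^2t^2\,\mathsf R_0 .$$
The theorem follows from (11) and the triangle inequality in $L^2$. ∎

### C.4 Proof of Corollary 1

We use the feature map $\phi(z)=\mathrm e^{-\|z\|^2/2}(z^{\otimes j}/\sqrt{j!})_{j\ge0}$. For $\|w\|\le1$, let $g=\langle w,u\rangle$. Then $\mathbb Eg^2\le L/n$, and $g=\langle\theta,\phi\rangle$ with $\|\theta\|^2\le1/(n\lambda)$.

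Truncating the feature map gives $g=\mathrm e^{-\|z\|^2/2}P+g_1$, where $P$ is a polynomial of degree at most $J$ and
$$g_1^2\le\frac{r^{2J+2}}{n\lambda\,(J+1)!}.$$
Some $J=O_r(\ln n/\ln\ln n)$ makes $g_1^2\le1/n$. Then $\mathbb EP^2\le4\mathrm e^{r^2}L/n$.

Under any log-concave law, a polynomial of degree at most $J$ satisfies $\mathbb EP^4\le C^J(\mathbb EP^2)^2$ [7]. Since $|\langle w,v\rangle|\le|g|$, Assumption 2 holds with $\eta=L^2n^{-1+o(1)}$, where the $o(1)$ depends only on $r$. With $L=2n^{0.01}$, Theorem 1 gives $\delta\le n^{0.07-0.98/12+o(1)}\le n^{-0.01}$. ∎

### C.5 Proof of Corollary 2

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $H$, and let $b_i=\lambda_i/(\lambda_i+\kappa)$. Then $\sum_ib_i=n$.

**Assumption 2.** The kernel operator is scalar on the spherical harmonics of each degree $j$, a space of dimension at least $\binom{j+d-2}j$. Let $J=\lceil\frac1{10}\ln n\rceil+1$. If $c$ is small enough, this dimension is at least $(d/J)^J\ge n^2$ for all $j\ge J$. So $b_i\le1/n$ in these degrees.

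For $\|w\|\le1$, split $\langle w,v\rangle=f_0+f_1$, where $f_0$ contains the degrees below $J$. Then $|f_1|\le1$, and $n\,\mathbb Ef_1^4\le n\,\mathbb Ef_1^2\le1/n$.

Hypercontractivity on the sphere [15] gives $\mathbb Ef^4\le81^J(\mathbb Ef^2)^2$ for polynomials of degree at most $J\le d$. Since $\mathbb Ef_0^2\le1/n$, we may take
$$\eta=8(81^J+1)/n\le Cn^{-1/2}.$$

**Assumption 3.** Let $J'=\lceil\log_2(8n)\rceil$ and $\tau=\sum_{j\ge J'}c_j\ge b(J')^{-r}$. Let $K_>$ be the part of the series of $K$ with $j\ge J'$. We use the cap bound $\mathbb P(|\langle Z,z\rangle|>1/2)\le2\mathrm e^{-d/8}$.

Outside an event of probability $p=n^2\mathrm e^{-d/8}$, all pairs of distinct sample points have inner product at most $1/2$ in absolute value. By Gershgorin's theorem, the matrix of $K_>$ is then at least $(\tau/2)I$, and so is the matrix of $K$.

The integral operator of $K_>$ has trace $\tau$ and norm at most $\tau(2^{-J'}+2\mathrm e^{-d/8})\le\tau/(4n)$. Hence $\sum_{i>2n}\lambda_i\ge\tau/2$. Since $b_i\le1/2$ for $i>2n$,
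$$n-\mathrm{df}_2=\sum_ib_i(1-b_i)\ge\sum_{i>2n}\frac{\lambda_i}{4\kappa}\ge\frac\tau{8\kappa}.$$
This shows that $\kappa\ge\tau/(8n)$. As $n\kappa\le1$, it also shows that Assumption 3 holds with $L=8/\tau$.

For $n\ge n_0(b,r)$ and $T\le n^3$, we have $\ell\le6\ln n$, $p\le n^{-18}$ and $3L\ell/\kappa\le n(\ln n)^{2r+2}$. Theorem 3 applies with $\delta=n^{-1/192+o(1)}$. ∎

### C.6 Proof of Corollary 3

Write $b_m=\lambda_m/(\lambda_m+\kappa)$, so that $\sum_mb_m\in[n/2,n]$. At most $2n$ of the $\lambda_m$ are at least $\kappa$. Hence $\kappa$ is at least an inverse power of $n$, and we may take $\ell=O(\ln n)$.

(a) Let $\pi(m)=\prod_i(1+|m_i|)$. Tensorizing the embedding $H^{1/4}(\mathbb T)\subset L^4(\mathbb T)$ with Minkowski's inequality gives
$$\|f\|_4^2\le C_d\sum_m\pi(m)^{1/2}|\hat f_m|^2 .$$
Assumption 2 therefore holds with $\eta=C_d^2\max_m\pi(m)b_m^2/n$.

Define $M$ by $\lambda_m/\kappa=(M/\pi(m))^{2s}$. Then $\pi(m)b_m^2\le M$. The set $\{\pi\le M\}$ has at least $c_dM\ln^{d-1}M$ elements and at most $2n$. So $\eta=O(\ln^{1-d}n)$, and
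$$\delta=O\big((\ln n)^{1-(d-1)/12}\big)\to0 .$$

(b) Let $Q_j=\{-j,\dots,j\}^d$ and let $D_j$ be its Dirichlet kernel. We can write $b=\sum_j\pi_j1_{Q_j}$ with $\pi_j\ge0$, $\sum_j\pi_j\le1$ and $\sum_j\pi_j|Q_j|\le n$. Then $k=\frac1n\sum_j\pi_jD_j$. Counting the solutions of $m_1+m_2=m_3+m_4$ in $Q_j$ gives
$$\|D_j\|_4^4=\Big(\frac23+\frac1{3(2j+1)^2}\Big)^d|Q_j|^3 .$$
Treating $j=0$ separately, the triangle and Jensen inequalities give $n\|k\|_4\le1+(19/27)^{d/4}n^{3/4}$. This proves the bound on $\varepsilon=n\|k\|_4^4$.

For the last claim, let $Q_j$ be the largest cube on which $b\ge1/2$. Since $s>d/2$, we have $\sum_mb_m\le C_{d,s}|Q_j|$. Hence, for large $n$,
$$\varepsilon=n^{-3}\sum_{m_1+m_2=m_3+m_4}b_{m_1}b_{m_2}b_{m_3}b_{m_4}\ge\frac{(2/3)^d|Q_j|^3}{16n^3}\ge c_{d,s}>0 .$$
By Theorem 2, $\delta$ stays bounded away from zero. ∎
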